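# Differentially Private Regularization Paths and Pareto Fronts: Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much data is needed to publish, under differential privacy, a near-minimizer of a regularized empirical risk for *every* value of its $k$ regularization weights. When the dimension $p$ is at least logarithmic, we determine this sample complexity up to a factor depending only on $k$, with one extra logarithm if $k=2$. For smooth strongly convex problems, an entire one-parameter path can be released at the rate $p/(n\epsilon)^2$ of a single model, whereas solving the problems on a grid gives $(p/(n\epsilon)^2)^{2/3}$. A second parameter costs at most a logarithmic factor, and a third provably worsens the rate. For general convex losses the optimal rate is $(\sqrt p/(n\epsilon))^{4/(k+4)}$, with or without smoothness. The same results hold for Pareto fronts of several empirical risks.

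## 1 Introduction

A model fitted to personal records can leak those records, and differential privacy (DP) [13] is the standard protection. The cost of DP is well understood for a single convex Empirical Risk Minimization (ERM) problem [4, 10, 18]. Analysts, however, seldom want a single model. Statistical software returns the whole Lasso or elastic net path [16]. A policy maker may wish to see the trade-off between the risks of two groups before choosing a point on it. We study the price of publishing such a family.

**Problem Setting.** Let $D=(z_1,\dots,z_n)$ be a dataset and $\mathcal C\subset\mathbb R^p$ a compact convex set. For convex losses $f_0,\dots,f_k$ and public convex regularizers $r_0,\dots,r_k$, put
$$\Phi_l(x)=\frac1n\sum_{i=1}^n f_l(x,z_i)+r_l(x),\qquad H_\lambda(x)=\Phi_0(x)+\sum_{l=1}^k\lambda_l\Phi_l(x).$$
An *$\alpha$-path* is a map $\hat x:[0,1]^k\to\mathcal C$ such that
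$$H_\lambda(\hat x(\lambda))-\min_{\mathcal C}H_\lambda\le\alpha\quad\text{for all }\lambda\in[0,1]^k.$$
The whole map must be $(\epsilon,\delta)$-DP. If $f_1=\dots=f_k=0$, it is a regularization path. In general it describes a Pareto front.

Three existing techniques bear on this problem. Private tuning [11, 21, 25] is cheap, but releases only the winning model. Private multiplicative weights [28] answers many minimization queries, but its cost grows with the size of the data universe. Finally, one can solve a private ERM problem at each point of a grid and compose the guarantees. Higher accuracy then requires a finer grid, so the rate in $n$ suffers.

Our starting point is DP-SVRG of Wang, Ye and Xu [29], a private version of Prox-SVRG [30]. It writes a gradient as a snapshot gradient plus a gradient difference, adds Gaussian noise, and handles the regularizer in a proximal step. The regularizer never enters the perturbed quantity. Hence *a snapshot paid for under one regularizer can be reused under another*. We arrange the problems in a tree in which each node inherits its parent's snapshot and pays only for gradient differences.

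Normalize the Lipschitz constant and the diameter to 1. Let $L$ be the smoothness and $\mu$ the strong convexity, and define
$$\bar\mu=\max\{\mu,\alpha\},\qquad n_{\rm ERM}=\frac{\sqrt{p\ln(1/\delta)}}{\epsilon\sqrt{\alpha\bar\mu}},$$
$$K=\frac L{\sqrt\mu},\qquad\psi(t)=t^{k/2}\min\Big\{1,\frac Kt\Big\},\qquad\Psi=\max_{1\le t\le\alpha^{-1/2}}\psi(t).$$
Here $n_{\rm ERM}$ is the sample size needed for one model. We show that the sample size needed for the path is
$$\Theta(n_{\rm ERM}\,\Psi),$$
up to one logarithm when $k=2$. Section 4 gives the algorithm and Section 5 the lower bound. The proofs are in the appendix.

## 2 Related Work

We know of no earlier analysis of the optimal error of private paths. We therefore compare with an optimal single-model algorithm [4, 18] composed over a grid. If the $r_l$ are 1-Lipschitz, mesh $\sqrt{\alpha\bar\mu}$ suffices, and composition multiplies the sample size by $(\alpha\bar\mu)^{-k/4}$. **Table 1** compares sample sizes and **Table 2** the resulting risks. Our bounds do not require Lipschitz regularizers.

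| Regime | Grid and composition | **This paper** (upper and lower bound) |
|---|---|---|
| $\alpha\ge\mu/L^2$ | $(\alpha\bar\mu)^{-k/4}$ | $\alpha^{-k/4}$ |
| $\alpha<\mu/L^2$, $k=1$ | $(\alpha\mu)^{-1/4}$ | $(L^2/\mu)^{1/4}$ |
| $\alpha<\mu/L^2$, $k=2$ | $(\alpha\mu)^{-1/2}$ | $(L^2/\mu)^{1/2}$, up to a logarithm |
| $\alpha<\mu/L^2$, $k\ge3$ | $(\alpha\mu)^{-k/4}$ | $(L^2/\mu)^{1/2}\alpha^{-(k-2)/4}$ |

*Table 1: Sample size divided by $n_{\rm ERM}$. The last column is $\Psi$.*

| Problem class | One model | Grid and composition | **This paper** (optimal) |
|---|---|---|---|
| Smooth, strongly convex | $s^2$ | $s^{4/(k+2)}$ | $s^{\min\{2,\,4/k\}}$, up to $\log^2(1/s)$ if $k=2$ |
| Non-smooth, strongly convex | $s^2$ | $s^{4/(k+2)}$ | $s^{4/(k+2)}$ |
| Convex, smooth or not | $s$ | $s^{2/(k+2)}$ | $s^{4/(k+4)}$ |

*Table 2: Excess risk for fixed $L$ and $\mu$, where $s=\sqrt{p\ln(1/\delta)}/(n\epsilon)$.*

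Without privacy, approximate paths with $O(\alpha^{-1/2})$ pieces appear in [17, 22], and several parameters are treated in [5]. Those methods choose their breakpoints from the data. We obtain a data-independent grid from Minty's parametrization [23], in the spirit of Dudley's approximation of convex bodies [12]. Our interpolation step resembles the transportation formula of [8].

General mechanisms for releasing functions [1, 19] need smoothness or kernel-norm sensitivity bounds for the released function. Our assumptions do not directly give such bounds for the solution map.

Several other ingredients have precedents. Noise proportional to the distance between query points is used in [2, 3], and [3] combines it with a tree for a single objective. Tree aggregation comes from [9, 14], and shrinking the search region by phases from [15]. Our inner loop follows the standard analysis of stochastic saddle-point methods [24]. The lower bound combines a new embedding with fingerprinting [7, 27] and the replication argument of [26].

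## 3 Preliminaries

**Notations.** The norm $\|\cdot\|$ is Euclidean, and $x_0$ is a fixed point of $\mathcal C$. The constants $c_k,C_k$, and those hidden in $O,\Omega,\Theta$, depend only on $k$. Throughout, $\alpha,\epsilon\in(0,1]$ and $0<\delta\le1/e$.

**Assumption 3.1.** Let $0\le\mu\le1\le L\le\infty$.

1. The set $\mathcal C$ has diameter at most 1.
2. Each $f_l(\cdot,z)$ is convex, with subgradients $\nabla f_l(\cdot,z)$ of norm at most 1 on $\mathcal C$. If $L<\infty$, these are $L$-Lipschitz on $\mathcal C$.
3. Each $r_l$ is convex and continuous. For $l\ge1$, $\max_{\mathcal C}r_l-\min_{\mathcal C}r_l\le1$.
4. $\Phi_0$ is $\mu$-strongly convex.

We set $K=\infty$ if $\mu=0$ or $L=\infty$. Subtracting $f_l(x_0,z)$ and $r_l(x_0)$ changes no excess risk, so we assume $|f_l|,|r_l|\le1$ for $l\ge1$. Item 3 allows, for example, $r_1=\|x\|_1$ on an $\ell_1$ ball of radius $1/2$, although its Lipschitz constant is $\sqrt p$.

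**Definition 3.1 (Differential privacy [13]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\epsilon\Pr[\mathcal A(D')\in E]+\delta$ for every event $E$ whenever $D$ and $D'$ differ in one record.

Iterating the definition gives parameters $(m\epsilon,\,me^{m\epsilon}\delta)$ for datasets that differ in $m$ records.

**Theorem 3.1 ([6]).** Suppose that adaptively chosen queries with $\ell_2$-sensitivities at most $\Delta_i$ are answered with independent noise $\mathcal N(0,s_i^2I)$. If $\sum_i\Delta_i^2/(2s_i^2)\le\nu$, the transcript is $(\nu+2\sqrt{\nu\ln(1/\delta)},\delta)$-DP.

**Theorem 3.2 (Poincaré–Miranda; see [20]).** Let $g:[-a,a]^k\to\mathbb R^k$ be continuous. Suppose that, for every $l$, $g_l(u)\le0$ when $u_l=-a$ and $g_l(u)\ge0$ when $u_l=a$. Then $g$ has a zero.

## 4 Differentially Private Paths with Convex Loss Functions

### 4.1 Strongly convex case

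Let $\mu>0$. We use the variable $y=\sqrt\mu\,x$, and write $w=(y,\lambda)\in\mathcal W=\mathcal Y\times[0,1]^k$, where $\mathcal Y=\sqrt\mu\,\mathcal C$.

The minimizer of $H_\lambda$ may move very quickly with $\lambda$. We therefore index the problems by $u\in[-4,4]^k$, and seek the saddle point $w_u=(y_u,\lambda_u)$ on $\mathcal W$ of
$$\mathcal L_u(y,\lambda)=H_\lambda(x)-\tfrac12\|\lambda-u\|^2.$$
This point is a 1-Lipschitz function of $u$ for every dataset (Lemma A.2).

Split $\mathcal L_u=Q+P_u$ into a private and a public part:
$$Q=\frac1n\sum_{i=1}^n\Big(f_0(x,z_i)+\sum_{l\ge1}\lambda_lf_l(x,z_i)\Big),\qquad P_u=r_0(x)+\sum_{l\ge1}\lambda_lr_l(x)-\tfrac12\|\lambda-u\|^2.$$
The algorithm reads the data only through $T=(\nabla_yQ,-\nabla_\lambda Q)=\frac1n\sum_iT_{z_i}$, where
$$T_z(w)=\Big(\mu^{-1/2}\big[\nabla f_0(x,z)+\textstyle\sum_{l\ge1}\lambda_l\nabla f_l(x,z)\big],\,-f_1(x,z),\dots,-f_k(x,z)\Big).$$
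This field does not depend on $u$.

For a compact convex product set $\mathcal B\subseteq\mathcal W$, let $\mathrm{prox}^{\mathcal B}_{\eta P_u}(y',\lambda')$ be the unique saddle point on $\mathcal B$ of
$$\eta P_u(y,\lambda)+\tfrac12\|y-y'\|^2-\tfrac12\|\lambda-\lambda'\|^2.$$

Let $h_j=2^{2-j}$, $\rho_j=\sqrt k\,h_j$ and $U_j=[-4,4]^k\cap h_j\mathbb Z^k$. Let $J$ be the least integer with $\rho_J^2\le\alpha$. The tree consists of a root and the nodes $(j,u)$ with $0\le j\le J$ and $u\in U_j$. The parent of $(0,u)$ is the root. For $j\ge1$, the parent of $(j,u)$ is $(j-1,u')$, where $u'$ is a fixed nearest point to $u$ in $U_{j-1}$.

Let $\Lambda_u$ be the face of $[0,1]^k$ on which $\lambda_l=0$ whenever $u_l=-4$, and $\lambda_l=1$ whenever $u_l=4$. Finally, set
$$\gamma=\frac{2(k+1)}{\sqrt\mu},\qquad m_j=\Big\lceil\frac{20000\,\gamma^2}{\rho_j^2}\Big\rceil,\qquad\eta_j=\frac{400}{m_j},\qquad S=\sum_{j=0}^J\psi(2^j).$$

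---
**Algorithm 1: DP-Path**

**Input:** an instance satisfying Assumption 3.1, accuracy $\alpha$, and noise levels $\sigma_0,\dots,\sigma_J$.

1. At the root, store $\hat w=(\sqrt\mu\,x_0,0)$ and $\hat v=T(\hat w)+\mathcal N(0,\sigma_0^2I)$.
2. For $j=0,\dots,J$ and each $u\in U_j$:
   - Take the pair stored at the parent as the snapshot $(\tilde w,\tilde v)$, and set $w_0=\tilde w$.
   - Let $\mathcal B=\{(y,\lambda)\in\mathcal Y\times\Lambda_u:\ \|y-\tilde y\|\le6\rho_j,\ \|\lambda-\tilde\lambda\|\le6\rho_j\}$.
   - For $t=1,\dots,m_j$, draw $\xi_t\sim\mathcal N(0,m_j\sigma_j^2I)$ and set
   $$v_t=T(w_{t-1})-T(\tilde w)+\tilde v+\xi_t,\qquad w_t=\mathrm{prox}^{\mathcal B}_{\eta_jP_u}(w_{t-1}-\eta_jv_t).$$
   - Store $\hat w=\frac1{m_j}\sum_{t=1}^{m_j}w_t$ and $\hat v=T(\hat w)-T(\tilde w)+\tilde v+\mathcal N(0,\sigma_j^2I)$.
3. Publish the points $\hat w=(\sqrt\mu\,\hat x_u,\hat\lambda_u)$ stored at the nodes $(J,u)$.

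**Decoding.** Given $\lambda$, return $\hat x(\lambda)=\sum_u\pi_u\hat x_u$, where the probability vector $\pi$ on $U_J$ solves the linear program
$$\min_\pi\ \sum_u\pi_u\big(\|\lambda-u\|^2-\|\hat\lambda_u-u\|^2\big)\quad\text{subject to}\quad\sum_u\pi_u\hat\lambda_u=\lambda.\tag{1}$$

---

The set $\mathcal B$ is never empty. For $j=0$ it equals $\mathcal Y\times\Lambda_u$. For $j\ge1$ it contains $\tilde w$, because $\Lambda_{u'}\subseteq\Lambda_u$. Lemma A.4 shows that (1) is always feasible. Decoding does not touch the data.

**Theorem 4.1.** DP-Path is $(\epsilon,\delta)$-DP if
$$\sigma_j^2=c\,\frac{S\,\psi(2^j)\ln(1/\delta)}{\mu n^2\epsilon^2},\qquad c=9\cdot36^2\cdot4^{k+2}k(k+1)^2.\tag{2}$$

**Remark 4.1.** The vector $v_t$ has the form of the estimator in [29]. We compute the difference on the full dataset, so the proof needs no amplification by sampling. The saving comes from the small sensitivity of the difference.

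**Theorem 4.2 (Utility guarantee).** Let Assumption 3.1 hold with $\mu>0$, choose $\sigma_j$ by (2), and let $\beta\in(0,1)$. If
$$n\ge C_k\,S\,\frac{\sqrt{\big(p+\ln\frac1{\alpha\beta}\big)\ln(1/\delta)}}{\epsilon\sqrt{\alpha\mu}},\tag{3}$$
then DP-Path returns an $\alpha$-path with probability at least $1-\beta$. Moreover,
$$S=O(\Psi)\quad(k\ne2),\qquad S=O\Big(\Psi\ln\Big(e+\frac{\mu}{L^2\alpha}\Big)\Big)\quad(k=2).$$
The algorithm publishes $O(\alpha^{-k/2})$ points and makes $O(n\alpha^{-1-k/2}/\mu)$ first-order oracle calls.

### 4.2 Non-strongly convex case

Suppose that $\mu<\alpha$. Add $\frac\alpha2\|x-x_0\|^2$ to $r_0$, and run DP-Path with strong convexity $\alpha$, accuracy $\alpha/2$ and $L=\infty$. Theorem 4.1 still gives privacy.

**Theorem 4.3 (Utility guarantee).** This procedure returns an $\alpha$-path of the original problem with probability at least $1-\beta$, provided that
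$$n\ge C_k\frac{\sqrt{\big(p+\ln\frac1{\alpha\beta}\big)\ln(1/\delta)}}{\epsilon\,\alpha^{1+k/4}}.$$

**Remark 4.2 (Pareto fronts).** Suppose that Assumption 3.1 holds whichever objective is labelled $0$. Run the algorithm once for each of the $k+1$ choices, splitting the privacy budget. Let $\mathcal P$ be the convex hull of the published models, and suppose that all runs succeed.

Fix $x\in\mathcal C$ and a probability vector $\theta$ on $\{0,\dots,k\}$. Dividing $\theta$ by its largest entry shows that some $\hat x\in\mathcal P$ has $\sum_l\theta_l(\Phi_l(\hat x)-\Phi_l(x))\le\alpha$. By the minimax theorem, a single $\hat x\in\mathcal P$ satisfies $\Phi_l(\hat x)\le\Phi_l(x)+\alpha$ for all $l$. Thus the release matches every achievable vector of risks to within $\alpha$.

## 5 Lower Bound for Differentially Private Paths

The factor $\Psi$ is necessary even with one private loss and affine penalties.

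**Theorem 5.1.** Let $0\le\mu\le1\le L\le\infty$, $\alpha\le c_k$, $\delta\le\min\{10^{-6},n^{-2}\}$ and $p\ge C_k\ln\frac1{\alpha\delta}$. There is an instance satisfying Assumption 3.1 in which

- $f_1=\dots=f_k=0$,
- $r_1,\dots,r_k$ are affine, and
- $r_0$ is a linear function plus $\frac\mu2\|x\|^2$,

and for which the following holds. If an $(\epsilon,\delta)$-DP algorithm returns an $\alpha$-path with probability at least $9/10$ on every dataset of size $n$, then
$$n\ge c_k\,n_{\rm ERM}\,\Psi.$$

Under these hypotheses, $p+\ln(10/\alpha)=O(p)$. Theorems 4.2 and 4.3 with $\beta=1/10$ therefore match this bound in $p,\alpha,\mu,L,\epsilon$ and $\delta$, apart from the logarithm at $k=2$.

The construction makes the path visit at least $q^k$ well-separated vertices of a polytope. At each vertex it must solve a fresh $\Omega(p)$-dimensional problem, and the same individuals take part in all of these problems. Smoothness limits their gradients to order $\min\{1,K/q\}$. These two effects give the two factors of $\psi(q)$.

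**Remark 5.1.** For $k=1$, the penalty may be taken to be the Lasso penalty. Rotate the instance so that $\nabla r_1=\mathbf 1/\sqrt p$, and translate $\mathcal C$ into the positive orthant. There $r_1$ equals $\|x\|_1/\sqrt p$ up to an additive constant.

## 6 Discussions

For smooth strongly convex problems, sharing snapshots makes $k$ parameters as cheap, in the exponent of $n$, as $\max\{k-2,0\}$ parameters are under composition. Without strong convexity, smoothness gives no such gain in the worst case.

Some questions remain. We have not closed the logarithmic gap at $k=2$. The lower bound needs logarithmic dimension, and our constants are exponential in $k$. The hard losses are specially constructed, so particular losses such as the logistic loss may admit better rates. We have also not optimized the running time, which sampling the gradient differences should reduce.

## A Details and proofs

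### A.1 Properties of the saddle-point problems

**Lemma A.1.** For all $z$ and all $w,w'\in\mathcal W$,
$$\|T_z(w)\|\le\gamma,\qquad\|T_z(w)-T_z(w')\|\le\gamma\min\{2,K\|w-w'\|\}.$$
For fixed $w$, the function $w'\mapsto Q(y',\lambda)-Q(y,\lambda')$ is $\gamma$-Lipschitz.

*Proof.* The two blocks of $T_z$ have norms at most $(k+1)/\sqrt\mu$ and $\sqrt k$. These are also Lipschitz constants of $Q$ in $y$ and in $\lambda$, and their sum is at most $\gamma$. This proves everything except the bound involving $K$. For that bound, let $L<\infty$. Then
$$\|T_z(w)-T_z(w')\|\le\frac{(k+1)L}{\mu}\|y-y'\|+\sqrt{\frac k\mu}\,\|\lambda-\lambda'\|+\sqrt{\frac k\mu}\,\|y-y'\|.$$
Since $2\sqrt k\le k+1$ and $\mu^{-1/2}\le L/\mu$, the right side is at most $\gamma K\|w-w'\|$. ∎

**Lemma A.2.** For every $y$, the maximizer of $\mathcal L_u(y,\cdot)$ over $[0,1]^k$ lies in $\Lambda_u$. For every $w\in\mathcal W$,
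$$\mathcal L_u(y,\lambda_u)-\mathcal L_u(y_u,\lambda)\ge\tfrac12\|w-w_u\|^2.\tag{4}$$
Moreover, $\|w_u-w_{u'}\|\le\|u-u'\|$.

*Proof.* The $l$-th coordinate of the maximizer is the projection of $u_l+\Phi_l(x)$ onto $[0,1]$. Since $|\Phi_l|\le2$, the first claim follows.

The function $\mathcal L_u$ is continuous, 1-strongly convex in $y$ and 1-strongly concave in $\lambda$. It therefore has a unique saddle point, which satisfies (4).

Apply (4) for $u$ at $w_{u'}$ and for $u'$ at $w_u$, and add. The terms involving $H$ cancel, leaving
$$\|w_u-w_{u'}\|^2\le\langle\lambda_u-\lambda_{u'},u-u'\rangle\le\|w_u-w_{u'}\|\,\|u-u'\|.\qquad∎$$

### A.2 Proof of Theorem 4.1

At a node of level $j$, the data enter only through queries $T(w)-T(\tilde w)$. Both points are determined by earlier noisy answers, and $\|w-\tilde w\|\le6\sqrt2\rho_j\le9\rho_j$. By Lemma A.1, each query has sensitivity at most $2b_j/n$, where
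$$b_j=36\sqrt k\,\gamma\min\{1,K2^{-j}\}.$$
The query at the root has sensitivity at most $2b_0/n$.

A node answers $m_j$ queries with variance $m_j\sigma_j^2$ and one with variance $\sigma_j^2$. It thus contributes at most $4b_j^2/(n^2\sigma_j^2)$ to the sum in Theorem 3.1. Counting the root in level 0, level $j$ has at most $4^k2^{jk}$ nodes. By (2), the total is at most
$$\sum_{j=0}^J\frac{4^{k+1}\,36^2\,k\,\gamma^2\,\psi(2^j)^2}{n^2\sigma_j^2}=\frac{\epsilon^2}{9\ln(1/\delta)}\sum_{j=0}^J\frac{\psi(2^j)}S=\frac{\epsilon^2}{9\ln(1/\delta)}.$$
Theorem 3.1 gives a privacy parameter of at most $\epsilon/9+2\epsilon/3\le\epsilon$. The output is a function of the noisy answers. ∎

### A.3 Proof of Theorem 4.2

Define
$$\mathrm{Gap}_u(\hat w)=\max_{(y,\lambda)\in\mathcal W}\big[\mathcal L_u(\hat y,\lambda)-\mathcal L_u(y,\hat\lambda)\big].$$

**Lemma A.3.** Under (3), with probability at least $1-\beta$, the point stored at every node $(j,u)$ satisfies
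$$\mathrm{Gap}_u(\hat w)\le\rho_j^2/2\qquad\text{and}\qquad\|\hat w-w_u\|\le\rho_j.$$

*Proof.* **Noise bounds.** Let $V=O(\alpha^{-k/2})$ be the number of nodes, and put
$$\sigma^2=2\sum_j\sigma_j^2=\frac{2cS^2\ln(1/\delta)}{\mu n^2\epsilon^2},\qquad\ell=\ln\frac{4V}\beta,\qquad\tau=\sigma\big(\sqrt{p+k}+\sqrt{2\ell}\big).$$
Since $\rho_J^2>\alpha/4$, condition (3) with a large enough $C_k$ gives $\tau\le\rho_J/400$.

Fix a node, and write $m,\eta,\rho$ for $m_j,\eta_j,\rho_j$. The snapshot updates telescope, so $e=\tilde v-T(\tilde w)$ is exactly the sum of the snapshot noises of the node's ancestors. It is a centered spherical Gaussian with coordinate variance at most $\sigma^2$. Consider the events
$$\|e\|\le\tau,\qquad\Big\|\frac1m\sum_t\xi_t\Big\|\le\tau,\qquad\sum_t\|\xi_t\|^2\le m^2\tau^2,\qquad\frac1m\sum_t\langle\xi_t,\tilde w-w_{t-1}\rangle\le9\rho\tau.\tag{5}$$

A standard Gaussian vector in $\mathbb R^d$ has norm above $\sqrt d+\sqrt{2\ell}$ with probability at most $e^{-\ell}$. Hence each of the first three events fails with probability at most $e^{-\ell}$. For the third, take $d=m(p+k)$.

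In the fourth event, each summand is, given the past, a centered Gaussian with variance at most $m\sigma^2(9\rho)^2$. The average is therefore sub-Gaussian with variance proxy $(9\rho\sigma)^2$, and the same failure bound holds.

By a union bound, (5) holds at every node with probability at least $1-\beta$. We assume this from now on.

**The gap on $\mathcal B$.** Fix $w=(y,\lambda)\in\mathcal B$, and let $d_t=\|w_t-w_{t-1}\|$. Adding the optimality conditions of the two blocks of the proximal step gives
$$P_u(y_t,\lambda)-P_u(y,\lambda_t)\le\langle v_t,w-w_t\rangle+\frac{\|w-w_{t-1}\|^2-\|w-w_t\|^2-d_t^2}{2\eta}.$$
Here $w_t=(y_t,\lambda_t)$. The function $Q$ is convex in $y$ and affine in $\lambda$, so Lemma A.1 gives
$$Q(y_t,\lambda)-Q(y,\lambda_t)\le\langle T(w_{t-1}),w_{t-1}-w\rangle+\gamma d_t\le\langle T(w_{t-1}),w_t-w\rangle+2\gamma d_t.$$

Add these inequalities and substitute $v_t=T(w_{t-1})+e+\xi_t$. The terms containing $T(w_{t-1})$ cancel. For the remaining terms, use
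$$\langle e,w-w_t\rangle\le18\rho\|e\|,$$
$$\langle\xi_t,w-w_t\rangle\le\langle\xi_t,w-\tilde w\rangle+\langle\xi_t,\tilde w-w_{t-1}\rangle+\|\xi_t\|d_t,$$
$$(2\gamma+\|\xi_t\|)d_t-\frac{d_t^2}{2\eta}\le\eta\big(4\gamma^2+\|\xi_t\|^2\big).$$

Let $\phi(w)=\mathcal L_u(\hat y,\lambda)-\mathcal L_u(y,\hat\lambda)$. Averaging over $t$, and applying Jensen's inequality and (5), we obtain for every $w\in\mathcal B$
$$\phi(w)\le\frac{81\rho^2}{2\eta m}+4\eta\gamma^2+\eta m\tau^2+36\rho\tau\le\Big(\frac{81}{800}+\frac{8}{100}+\frac1{400}+\frac9{100}\Big)\rho^2\le\frac{\rho^2}2.\tag{6}$$

**Induction on the level.** We have $\|\tilde w-w_u\|\le3\rho_j$. For $j=0$, this holds because $\mathcal W$ has diameter at most $\sqrt{k+1}$. For $j\ge1$, the induction hypothesis and Lemma A.2 bound the distance by $\rho_{j-1}+\|u-u'\|\le3\rho_j$.

Since also $\lambda_u\in\Lambda_u$, the point $w_u$ lies in $\mathcal B$. Then (4) and (6) give $\|\hat w-w_u\|\le\rho$.

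Let $w^+$ maximize $\phi$ on $\mathcal B$. The function $\phi$ is 1-strongly concave, $\hat w\in\mathcal B$, and $\phi(\hat w)=0$. Hence $\frac12\|w^+-\hat w\|^2\le\phi(w^+)\le\rho^2/2$, and so $\|w^+-\tilde w\|\le5\rho$.

Both ball constraints are therefore inactive at $w^+$. By concavity, $w^+$ maximizes $\phi$ on $\mathcal Y\times\Lambda_u$. By the first claim of Lemma A.2, it also maximizes $\phi$ on $\mathcal W$. Thus $\mathrm{Gap}_u(\hat w)\le\rho^2/2$. ∎

**Lemma A.4.** For every $\lambda\in[0,1]^k$, program (1) is feasible and has value at most $\rho_J^2/4$.

*Proof.* For $\bar u\in[-4,4]^k$, let $\pi_u(\bar u)$ be the multilinear interpolation weights on the grid $U_J$. They are continuous in $\bar u$ and satisfy
$$\sum_u\pi_u(\bar u)\|u-\bar u\|^2\le kh_J^2/4=\rho_J^2/4.$$
Because $\hat\lambda_u\in\Lambda_u$, the $l$-th coordinate of $\sum_u\pi_u(\bar u)\hat\lambda_u$ is 0 when $\bar u_l=-4$ and 1 when $\bar u_l=4$. By Theorem 3.2, this sum equals $\lambda$ for some $\bar u$.

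Take the weights at that $\bar u$, and put $a_u=\hat\lambda_u-\lambda$. Then $\sum_u\pi_ua_u=0$, so the objective equals
$$\sum_u\pi_u\big(2\langle a_u,u-\lambda\rangle-\|a_u\|^2\big)=\sum_u\pi_u\big(2\langle a_u,u-\bar u\rangle-\|a_u\|^2\big)\le\sum_u\pi_u\|u-\bar u\|^2.\qquad∎$$

We now prove the theorem. On the event of Lemma A.3, every $u\in U_J$, $x\in\mathcal C$ and $\lambda\in[0,1]^k$ satisfy
$$H_\lambda(\hat x_u)-H_{\hat\lambda_u}(x)\le\tfrac12\rho_J^2+\tfrac12\big(\|\lambda-u\|^2-\|\hat\lambda_u-u\|^2\big).$$
Average this with the solution $\pi$ of (1). Since $H$ is convex in $x$ and affine in $\lambda$, Lemma A.4 gives
$$H_\lambda(\hat x(\lambda))-H_\lambda(x)\le\tfrac58\rho_J^2\le\alpha.$$

To bound $S$, note that $2^J<8\sqrt{k/\alpha}$ and
$$\psi(at)\le a^{k/2}\psi(t)\qquad(a\ge1).\tag{7}$$
Hence every term of $S$ is $O(\Psi)$.

- For $k=1$, the terms increase geometrically while $2^j\le K$ and then decrease geometrically.
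- For $k\ge3$, consecutive terms have ratio at least $\sqrt2$.
- For $k=2$, the terms increase geometrically while $2^j\le K$, and $O(\ln(e+\mu/(L^2\alpha)))$ terms remain.

This gives the stated bounds on $S$. Finally, the number of oracle calls is $O(n\sum_j2^{jk}m_j)=O(n\alpha^{-1-k/2}/\mu)$. ∎

### A.4 Proof of Theorem 4.3

The added term takes values in $[0,\alpha/2]$. An $(\alpha/2)$-path of the modified problem is therefore an $\alpha$-path of the original one. With $L=\infty$ we have $S=\sum_j2^{jk/2}=O(\alpha^{-k/4})$. Apply Theorem 4.2 with strong convexity $\alpha$. ∎

### A.5 Proof of Theorem 5.1

We first prove the version of the fingerprinting bound [7, 27] that we need.

**Lemma A.5.** Draw $\theta$ uniformly from $[-1,1]^N$. Given $\theta$, draw rows $z^1,\dots,z^{n'}\in\{\pm1\}^N$ with independent entries and mean $\theta$, and let $\bar z$ be their average. If $\mathcal M$ is $(\ell,\delta')$-DP with $\ell\ge1$ and takes values in $[-1,1]^N$, then
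$$\mathbb E\langle\mathcal M,\bar z\rangle\le\tfrac32n'\big(3\sqrt{N\ell}+2N\delta'\big).$$

*Proof.* Let $Z_i=\langle\mathcal M,z^i-\theta\rangle$ and $g_l(t)=\mathbb E[\mathcal M_l\mid\theta_l=t]$. Differentiating the likelihood gives
$$(1-t^2)g_l'(t)=\mathbb E\Big[\mathcal M_l\sum_i(z^i_l-t)\ \Big|\ \theta_l=t\Big].$$
Integrating by parts and summing over $l$ yields $\sum_i\mathbb EZ_i=2\,\mathbb E\langle\mathcal M,\theta\rangle$. Consequently,
$$\mathbb E\langle\mathcal M,\bar z\rangle=\Big(\frac12+\frac1{n'}\Big)\sum_i\mathbb EZ_i.$$

Let $\mathcal M'$ be the output when row $i$ is resampled. Given $\theta$, it is independent of $z^i$. Hoeffding's inequality gives $\Pr[\langle\mathcal M',z^i-\theta\rangle>t]\le e^{-t^2/(2N)}$ for $t\ge0$. By privacy,
$$\Pr[Z_i>t]\le\min\{1,e^{\ell-t^2/(2N)}\}+\delta'.$$
Since $Z_i\le2N$, integration over $[0,2N]$ gives
$$\mathbb EZ_i\le\sqrt{2N\ell}+\sqrt{\pi N/2}+2N\delta'\le3\sqrt{N\ell}+2N\delta'.\qquad∎$$

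**Parameters.** Let $q\ge1$ be an integer such that
$$\Gamma:=\frac1{32k^2q^2}\ge2^{32}\alpha.$$
For $\alpha\le c_k$, this permits every integer from 1 up to $\Omega(\alpha^{-1/2})$. By (7), we can choose such a $q$ with $\psi(q)=\Omega(\Psi)$. Put
$$R=\tfrac14\min\{1,\sqrt{\Gamma/\mu}\},\qquad R_0=\tfrac1{32}\sqrt{\alpha/\bar\mu},$$
$$\omega=\frac{15\alpha}{R_0}=480\sqrt{\alpha\bar\mu},\qquad g=\min\Big\{\frac12,\frac{LR}{16}\Big\}.$$
We have $8\le R/R_0\le8\sqrt{\Gamma/\alpha}$ and $gR\ge R^2/16\ge\Gamma/256$. Therefore
$$\mu R^2\le\frac\Gamma{16},\qquad\mu R_0^2\le\alpha,\qquad\omega R\le120\sqrt{\alpha\Gamma}\le\frac\Gamma{512},\qquad\frac\omega g\le\frac12.\tag{8}$$

Let $\ell=\frac14\ln(1/\delta)\ge1$, and define
$$m=\min\{\lfloor\ell/\epsilon\rfloor,\lceil n/2\rceil\},\qquad n'=\Big\lceil\frac{\omega n}{gm}\Big\rceil,\qquad g'=\frac{\omega n}{mn'}\le g.$$
If $m=\lceil n/2\rceil$, then $n'=1$. Otherwise $mn'\le n/2+m\le n$. In both cases $mn'\le n$.

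**Domain and regularizers.** Let $d=\lfloor(p-k-1)/2\rfloor$, $M=(q+1)^k$ and $N=dM$. The hypothesis on $p$ ensures $d\ge64\ln M$ and $d\ge46^2\ell$.

There are unit vectors $a_1,\dots,a_M\in\mathbb R^d$ with $|\langle a_i,a_j\rangle|\le1/4$ for $i\ne j$. Indeed, for random normalized sign vectors each pair fails with probability at most $2e^{-d/32}$, and there are fewer than $M^2/2$ pairs.

Let $t_1,\dots,t_M$ be the grid of mesh $1/(4kq)$ in $[0,1/(4k)]^k$, and let $s_j=\frac12\|t_j\|^2$. Write $x=(t,s,a,b)$, set any unused coordinate to zero, and define
$$\mathcal C=\mathrm{conv}\{(t_j,s_j,Ra_j):j\le M\}\times\big[-R_0/\sqrt d,\,R_0/\sqrt d\big]^d.$$
The four blocks have diameters at most $1/4$, $1/32$, $1/2$ and $1/16$, so $\mathcal C$ has diameter below 1. Set
$$r_0(x)=s+\tfrac\mu2\|x\|^2,\qquad(r_1(x),\dots,r_k(x))=\mathbf 1-t.$$

**Loss.** Let $\chi$ be the convex function with $\chi(0)=0$ and $\chi'(v)=\min\{1,\max\{0,8v/R\}\}$. It is nonnegative and vanishes for $v\le0$. Also $\chi(v)\ge v-R/16$, with equality for $v\ge R/8$.

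A record is either a null record, whose loss is zero, or a vector $z=(z_1,\dots,z_M)$ with blocks $z_j\in\{\pm1\}^d$. In the second case,
$$f_0(x,z)=g'\sum_{j=1}^M\chi\Big(\langle a_j,a\rangle-\frac{3R}4-\frac{\langle z_j,b\rangle}{\sqrt d}\Big).$$

On $\mathcal C$ we have $|\langle z_j,b\rangle|/\sqrt d\le R_0\le R/8$. The $j$-th term is thus nonzero only if $\langle a_j,a\rangle>5R/8$. For $i\ne j$ we have $\langle a_i+a_j,a\rangle\le5R/4$, so at most one term is nonzero at any point.

It follows that $\|\nabla f_0\|\le\sqrt2g'\le1$. Along any segment in $\mathcal C$, the gradient is continuous and piecewise Lipschitz with constant $16g'/R\le L$. Hence Assumption 3.1 holds.

**An accurate path reveals the column means.** Given $n'$ rows in $\{\pm1\}^N$, form a dataset from $m$ copies of each row and $n-mn'$ null records. Let $\bar z=(\bar z_1,\dots,\bar z_M)$ be the average row, and let $F$ be the empirical loss. Since $g'mn'/n=\omega$, for each $j$ we have
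$$F(x)\ge\omega\Big(\langle a_j,a\rangle-\frac{13R}{16}-\frac{\langle\bar z_j,b\rangle}{\sqrt d}\Big),\quad\text{with equality if }a=Ra_j.\tag{9}$$

Take $\lambda^j=(1+\mu+\mu s_j)t_j\in[0,1]^k$. The part of $H_{\lambda^j}$ that depends on $(t,s)$ is the convex function
$$\varphi(t,s)=s+\tfrac\mu2(\|t\|^2+s^2)-\langle\lambda^j,t\rangle.$$
Its gradient at $(t_j,s_j)$ is $(1+\mu s_j)(-t_j,1)$. For $i\ne j$,
$$\langle(-t_j,1),(t_i-t_j,s_i-s_j)\rangle=\tfrac12\|t_i-t_j\|^2\ge\Gamma.$$

Write any $x\in\mathcal C$ as $(t,s,a)=\sum_i\pi_i(t_i,s_i,Ra_i)$ and $b=R_0\hat b/\sqrt d$, where $\pi$ is a probability vector and $\hat b\in[-1,1]^d$. Then
$$\varphi(t,s)-\varphi(t_j,s_j)\ge(1-\pi_j)\Gamma,$$
$$\langle a_j,a\rangle\ge R-2R(1-\pi_j),\qquad\tfrac\mu2\|a\|^2\ge\tfrac\mu2R^2-2\mu R^2(1-\pi_j).$$

Compare $x$ with $x^j=(t_j,s_j,Ra_j,R_0\,\mathrm{sign}(\bar z_j)/\sqrt d)$. The last three inequalities and (9) give
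$$H_{\lambda^j}(x)-H_{\lambda^j}(x^j)\ge(1-\pi_j)(\Gamma-2\mu R^2-2\omega R)-\frac{\mu R_0^2}2+\frac{\omega R_0}d\big(\|\bar z_j\|_1-\langle\bar z_j,\hat b\rangle\big).$$
By (8), the first term is nonnegative and the second is at least $-\alpha/2$. Since $\omega R_0=15\alpha$, every $\alpha$-minimizer of $H_{\lambda^j}$ satisfies
$$\langle\bar z_j,\hat b\rangle\ge\|\bar z_j\|_1-d/10.\tag{10}$$

**Conclusion.** Let $\mathcal M$ run the path algorithm on the replicated dataset and concatenate the vectors $\hat b$ of $\hat x(\lambda^1),\dots,\hat x(\lambda^M)$. As a function of the $n'$ rows, it is $(\ell,\delta')$-DP with $\delta'=me^\ell\delta=m\delta^{3/4}$. The hypothesis on $\delta$ gives
$$n'\delta'\le n\delta^{3/4}\le\delta^{1/4}\le1/30.$$

For any rows, (10) holds for all $j$ with probability at least $9/10$. Otherwise we still have $\langle\mathcal M,\bar z\rangle\ge-\|\bar z\|_1$. Draw the rows as in Lemma A.5. Jensen's inequality gives $\mathbb E\|\bar z\|_1\ge\mathbb E\|\theta\|_1=N/2$, so
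$$\mathbb E\langle\mathcal M,\bar z\rangle\ge0.8\,\mathbb E\|\bar z\|_1-0.1N\ge0.3N.$$

Lemma A.5 bounds the same quantity by $4.5\,n'\sqrt{N\ell}+0.1N$. Hence
$$n'\ge\tfrac1{23}\sqrt{N/\ell}\ge2.$$
In particular $m\ne\lceil n/2\rceil$, so $m=\lfloor\ell/\epsilon\rfloor\ge\ell/(2\epsilon)$. Also $\omega n/(gm)\ge n'-1\ge n'/2$.

Finally, $g=\Omega(\min\{1,K/q\})$ and $N\ge dq^k$. Therefore
$$n\ge\frac{gmn'}{2\omega}\ge\frac{g\sqrt{N\ell}}{92\,\omega\epsilon}=\Omega\left(\frac{\sqrt{p\ln(1/\delta)}}{\epsilon\sqrt{\alpha\bar\mu}}\,\psi(q)\right)=\Omega(n_{\rm ERM}\Psi).\qquad∎$$
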